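# The Minimax Regret of Linearly Parameterized Systems Without Resets: A Lower Bound and a Lazy Algorithm That Meets It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret guarantees stated by Abbasi-Yadkori and Szepesvári (2014) for average-cost control can be improved. Under their general assumptions, no controller improves their leading term by more than a logarithmic factor. Their main example, a linearly parameterized system with Gaussian noise, admits a better rate. With $m$ features, bounded losses, a known drift of rank $r$ and a value function of span $H$, the minimax regret over $T$ steps is $\sqrt{Hm(m+r)T}$ up to logarithmic factors. The upper bound holds on a single trajectory, without mixing or Lipschitz assumptions. It has no burn-in term and does not depend on the state dimension.

## 1 Introduction

This paper concerns learning to control a system that is never reset and whose dynamics depend on an unknown $m\times n$ matrix. Here $m$ counts the features and $n$ is the dimension of the state. In a discretized physical system, $n$ can be far larger than $m$, so it matters which of the two the controller pays for.

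Abbasi-Yadkori and Szepesvári (2014) proposed Lazy PSRL for such problems. Their analysis leads to the bound
$$\widetilde O\big(B\sqrt{mCT}+Hm\big),\tag{1}$$
where $B$ and $H$ bound the Lipschitz constant and the span of the value function, and $C$ measures posterior concentration. For linearly parameterized systems with Gaussian noise they obtain $C\le 2nm^3$. For an untruncated Gaussian posterior the correct order is $m+n$. Osband and Van Roy (2016) found a gap in the proof of (1), and we do not use that proof. Our question is what any controller can achieve.

The published bounds for this model that we know of grow polynomially with $n$. In episodic problems, Kakade et al. (2020) obtain the factor $\sqrt{m(m+n)}$, and they name sharp lower bounds and single-trajectory regret as open directions. The Bayesian episodic bounds of Fan and Ming (2021) and Flynn et al. (2026) also contain $\sqrt n$. Without resets, Sukhija et al. (2024) assume a Lyapunov condition, and the general bound of He et al. (2024) pays for the metric entropy of the hypothesis class. Matching lower bounds are known in neighbouring models: linear bandits (Dani et al., 2008), linear quadratic control (Simchowitz and Foster, 2020) and linear mixture MDPs (Wu et al., 2022).

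We show that the leading term of (1) is unavoidable under the assumptions made for it. For the Gaussian example we find the minimax rate $\sqrt{Hm(m+r)T}$, where $r$ is the rank of the *known* part of the dynamics. The state dimension thus matters only through $r$, although there are $mn$ unknown parameters. In particular, near-optimal control is possible long before the matrix can be estimated.

The absence of resets is the main difficulty. Independence of $n$ suggests evaluating each value function on fresh data, but no horizon limits the number of value functions. We cap the increments of value iteration and give each increment a share of the data proportional to its size. A second difficulty is that a union bound over adaptively generated Gram matrices costs $m^2$ nats, which would give $m^{3/2}$ in place of $m$. We show that this cost can be paid once for the whole trajectory.

Several ingredients are borrowed. Lazy updates follow Abbasi-Yadkori and Szepesvári (2014). Splitting a Gaussian observation is data fission (Leiner et al., 2025), and unbiased estimation of Gaussian expectations goes back to Kolmogorov (1950). Truncating or estimating value increments appears in Jin et al. (2024), Lee et al. (2025) and Hong and Tewari (2025). We also use dyadic aggregation (Dwork et al., 2010) and a total variance argument (Azar et al., 2017). The lower bound combines Assouad's method, the complex products of Salem and Zygmund (1947), and long holding times as in Jaksch et al. (2010).

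## 2 Problem Setting

The state space is $\mathbb R^n$. The action set is finite, and its size plays no role in the upper bound. We write $|v|$ for the Euclidean norm, $|v|_M^2=v^\top Mv$, and $\|\cdot\|$ for the spectral norm. The symbol $\lesssim$ hides a universal constant. The state evolves as
$$x_{t+1}=g(x_t,a_t)+\Theta_*^\top\varphi(x_t,a_t)+w_{t+1},\qquad w_{t+1}\sim\mathcal N(0,I_n)\ \text{ i.i.d.}\tag{2}$$
The drift $g$, the features $\varphi\in\mathbb R^m$ and the loss $\ell(x,a)\in[0,1]$ are known Borel functions. The matrix $\Theta_*\in\mathbb R^{m\times n}$ is unknown.

**Assumption B1 (Boundedness).** The values of $g$ lie in a known subspace of dimension $r$. For a known $\Lambda\ge1$, we have $|\varphi|\le1$, $|g|\le\Lambda$ and $\|\Theta_*\|\le\Lambda$.

**Assumption B2 (Bounded ACOE Solution).** For a known $H\ge1$, there are a number $J$ and a Borel function $h:\mathbb R^n\to[0,H]$ that solve the average cost optimality equation (ACOE)
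$$J+h(x)=\min_a\big\{\ell(x,a)+\mathbb E[h(x_{t+1})\mid x_t=x,\ a_t=a]\big\}.$$

The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell(x_t,a_t)-J\big).$$
Its average over a prior on $\Theta_*$ is the Bayesian regret, which is the quantity estimated in the derivation of (1).

For comparison, the assumptions behind (1) are as follows.

- **A1.** For a known $M(x,a)\succeq0$, next states generated by $\Theta$ and $\Theta'$ from the same noise are at expected distance at most $\|M(x,a)^{1/2}(\Theta-\Theta')\|$.
- **A2.** With $\bar V_t=V+\sum_{s<t}M(x_s,a_s)$, some estimator satisfies $\mathbb E\|\bar V_t^{1/2}(\Theta-\widehat\Theta_t)\|^2\le C$, both for $\Theta=\Theta_*$ and for a posterior sample.
- **A3.** Assumption B2 holds with a $B$-Lipschitz $h$.
- **A4.** The trace of $M$ is bounded.

## 3 The Lazy Split Value Iteration Algorithm

We call the algorithm Lazy SVI. Let $D$ be the smallest power of two that is at least $100\Lambda H(m+r)T^2$. For a large universal constant $c_0$, put
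$$\kappa=\log_2D,\qquad\delta=\frac{2H}D,\qquad\eta=\kappa^4\sqrt{\frac{Hm(m+r)}T},\qquad\beta=\frac{c_0H(m+r)\kappa^8}{\eta}.$$
We assume $\eta\le1/(18\kappa)$. Otherwise the rate in Theorem 2 exceeds $T/18$, and any controller attains it.

**Rounding.** Round the coordinates of $\varphi$, and those of $g$ in an orthonormal basis of its subspace, toward zero to multiples of $1/D$. In the algorithm and its analysis, $\varphi$ and $g$ denote the rounded maps. The pair $y(x,a)=(g,\varphi)$ ranges over a set $\mathcal Y$ of size at most $D^{2(m+r)}$.

Let $\varphi_t=\varphi(x_t,a_t)$ and $X_t=x_{t+1}-g(x_t,a_t)$. Add dummy rounds $t=1-m,\dots,0$, whose features are the $m$ coordinate vectors divided by $D$ and whose $X_t$ are drawn from $\mathcal N(0,I)$. Put $V_t=\sum_{s<t}\varphi_s\varphi_s^\top$. Then $D^{-2}I\preceq V_t\preceq DI$ for $1\le t\le T+1$.

**Folds.** Let $\nu_j$ be the largest power of two dividing $j$. Set $p_j=\nu_j/(D\kappa)$ for $1\le j<D$, and $p_D=1/2$. These weights sum to one. After observing $X_t$, draw independent $\epsilon_j\sim\mathcal N(0,I/p_j)$ and form
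$$X_t^j=X_t+\epsilon_j-\textstyle\sum_ip_i\epsilon_i,\qquad j=1,\dots,D.$$
If $X_t\sim\mathcal N(\mu,I)$, these *folds* are independent with laws $\mathcal N(\mu,I/p_j)$.

**Estimates.** Let $f:\mathbb R^n\to[0,\Delta]$, $Y\in\mathbb R^n$ and $0\le\tau\le1/2$. Let $X,X'$ be jointly Gaussian, each with mean $Y$ and covariance $(1-\tau)I$, and with cross-covariance $-\tau I$. For $\theta\in\{0,1\}$, define
$$\mathsf E^\theta[f;Y,\tau,\Delta]=\mathbb E\Big[f(X)-\frac{\theta\eta}{\Delta}\big(f(X)-f(X')\big)^2\Big].$$
For $\tau>1/2$, define it to be zero. Note that $\mathsf E^0$ is monotone in $f$.

**Probes.** Let $z^\circ$ be a target vector with $|V_t^{-1}z^\circ|\le D^2$. Round $V_t^{-1}z^\circ$ toward zero to multiples of $D^{-10}$, call the result $v$, and put $z=V_tv$. Then $|z-z^\circ|\le D^{-8}$. The *probe* for $z^\circ$ at time $t$ has *label* $(t,v,z)$ and *outputs*
$$Y^j=\sum_{s<t}\langle v,\varphi_s\rangle X_s^j,\qquad j=1,\dots,D,$$
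which estimate $\Theta_*^\top z$. There are at most $D^{30m}$ labels. For a list of labels, define the symmetric matrix $Q$ by $Q_{kl}=z_k^\top v_l$ when $t_k\le t_l$.

**Planner.** The planner sees the data only through a list of stored probes, called *anchors*, and a matrix $U\succ0$. Let $A=\sum_kz_kz_k^\top$, summed over the anchors. For $y=(g,\varphi)$, put
$$\alpha_k=z_k^\top A^{-1}\varphi,\qquad Y^j(y)=g+\sum_k\alpha_kY_k^j,\qquad\sigma^2(y)=\alpha^\top Q\alpha,\qquad b(y)=\min\{2H,\beta|\varphi|^2_{U^{-1}}\}.$$
For each $\rho\in\{0,1/D,\dots,2\}$, start from $u_0=0$ and $q_0=0$. For $j=1,\dots,D$, let $u_j(x)$ be the projection of
$$\min_a\big\{\ell(x,a)-\rho+q_{j-1}(y(x,a))-b(y(x,a))\big\}\tag{3}$$
onto the interval $[u_{j-1}(x),\,u_{j-1}(x)+\delta]$. For $j<D$, also set
$$q_j(y)=q_{j-\nu_j}(y)+\mathsf E^1\big[u_j-u_{j-\nu_j};\ Y^j(y),\ \sigma^2(y)/p_j,\ \nu_j\delta\big].\tag{4}$$
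This computation, over all $\rho$, is one *run*.

**Test.** For $y=(g,\varphi)$, take the probe $(t,v,z)$ for the target $\varphi$ at the time of the run, and put
$$\widehat Pf(y)=\mathsf E^0[f;\ g+Y^D,\ 2v^\top z,\ 2H].$$
The run *passes* if $q_j(y)\le\widehat Pu_j(y)+b(y)/2$ for all $\rho$, all $j<D$, and all $y$ with $b(y)<2H$.

> **Figure 1: Lazy SVI**
>
> Take as initial anchors the probes at time 1 for the $m$ dummy features. Set $U\leftarrow V_1$ and $G\leftarrow0$.
>
> For $t=1,\dots,T$:
>
> 1. If $t=1$ or $G\not\preceq U$, start a new phase:
>    - (a) While $G\not\preceq U$, choose $z^\circ$ with $z^\circ z^{\circ\top}\preceq G$ and $|z^\circ|_{U^{-1}}\ge1$. Store its probe as an anchor. Set $G\leftarrow G-z^\circ z^{\circ\top}$ and $U\leftarrow U+zz^\top$.
>    - (b) Run the planner. If the test fails at some $(g,\varphi)$, make a *discard*: with $\lambda=1/(2|\varphi|_{U^{-1}}^2)$, set $U\leftarrow U-\lambda\varphi\varphi^\top+D^{-5}I$ and return to (a).
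>    - (c) Select the smallest $\rho$ with $\sup u_D\le H$. Set the pointer $i\leftarrow D-1$.
> 2. While $u_{i+1}(x_t)=u_i(x_t)+\delta$, set $i\leftarrow(i-1)\bmod D$.
> 3. Play a minimizer of (3) with $j=i+1$, and set $G\leftarrow G+\varphi_t\varphi_t^\top$.
>
> At the $m$-th discard, or if no $\rho$ qualifies, give up and act arbitrarily from then on.

In step (a), a top eigenpair of $U^{-1/2}GU^{-1/2}$ supplies $z^\circ$. Step 2 terminates because $u_D\le H<D\delta$.

## 4 Results

We begin with the lower bound.

**Theorem 1.** *Let $m\ge4$, $r\ge0$, $n\ge m+2r+1$, $H\ge1$ and $T\ge Hm(m+r)$. There are a system (2) and a prior, satisfying B1 and B2 with $\Lambda=2\sqrt{m+r+4\ln H}$, for which every controller has Bayesian regret at least*
$$\frac{\sqrt{Hm(m+r)T}}{6400}-H.$$
*For $H=1$, the example also satisfies A1–A4 under every controller, with $V=I$, $B=1$, $\operatorname{trace}M\le1$ and $C\lesssim m+r$.*

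After scaling the loss by $B$, the last statement shows that $B\sqrt{mCT}$ is unavoidable under A1–A4 whenever $C$ is at least a constant multiple of $m$ and $T$ is large enough.

**Theorem 2.** *Under B1 and B2, for every $n$ and $T$, Lazy SVI runs its planner $O(m\kappa)$ times and satisfies*
$$R_T\lesssim\kappa^5\sqrt{Hm(m+r)T},\qquad\text{where }\kappa\lesssim\log\big(2\Lambda H(m+r)T\big).$$

Theorem 2 holds for each $\Theta_*$ satisfying the assumptions, hence for every prior supported on such parameters. The two theorems match up to logarithmic factors once $T$ exceeds a constant multiple of $Hm(m+r)$. This is the scale at which the rate first falls below $T$. Both proofs are in Appendix B.

Theorem 2 is a statistical result: the planner enumerates $\mathcal Y$ and is not computationally efficient. It also does not exploit a Lipschitz constant $B\ll\sqrt H$, and we do not determine the optimal rate in that regime.

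## 5 Illustration

**Systems without drift.** The Gaussian example of Abbasi-Yadkori and Szepesvári (2014) is the case $r=0$. With their value of $C$, the leading term of (1) is $Bm^2\sqrt{nT}$. With $C$ of order $m+n$, it is $B\sqrt{m(m+n)T}$. For bounded losses, our theorems give the rate $m\sqrt{HT}$ for all $n>m\ge4$. If the prior is truncated to a set of radius polynomial in $n$, then $n$ enters only logarithmically, through $\Lambda$.

**Corrections to a nominal model.** Suppose that $g$ is an unrestricted known model, $\Theta_*^\top\varphi$ is a learned correction, and $n>m\ge4$. Apply Theorem 2 with $r=n$ and Theorem 1 with $r=\lfloor(n-m-1)/2\rfloor$. The rate becomes $\sqrt{Hm(m+n)T}$. A known drift therefore makes learning harder without adding any unknown parameter. It lets the controller choose among exponentially many ways of using the same unknown vector.

## Appendix A: Some Useful Lemmas

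**Lemma 3** (Theorem 1 of Chen et al., 2015). *Let $\xi_1,\dots,\xi_M$ be centered, jointly Gaussian vectors. Suppose that their joint covariance is at most $\operatorname{diag}(\omega_1\operatorname{Cov}\xi_1,\dots,\omega_M\operatorname{Cov}\xi_M)$, with $\omega_i\ge1$. Then, for measurable $f_i\ge0$,*
$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^{\omega_i}\big)^{1/\omega_i}.$$

Let $\bar f$ and $\mathsf v$ be the mean and variance of $f:\mathbb R^n\to[0,\Delta]$ under $\mathcal N(\mu,I)$. The *excess* of an estimate relative to $\mu$ is
$$e=\Big(\big|\mathsf E^\theta[f;Y,\tau,\Delta]-\bar f+2\theta\eta\mathsf v/\Delta\big|-\eta\mathsf v/\Delta\Big)_+.$$
It is at most $2\Delta$, and it vanishes if $\tau=0$ and $Y=\mu$.

**Lemma 4.** *If $Y\sim\mathcal N(\mu,\tau I)$ with $\tau>0$, and $\eta\le1/2$, then $\mathbb E\exp\big(\eta e/(16\Delta\tau)\big)\le3$.*

*Proof.* For $\tau>1/2$, the exponent is at most $1/8$. Otherwise let $N=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$. Take $2N$ copies of $Y$ and add a centered Gaussian vector, independent of $Y$, with covariance $(I_{2N}-\tau\mathbf 1\mathbf 1^\top)\otimes I_n\succeq0$. This produces $2N$ independent $\mathcal N(\mu,I)$ vectors.

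Pair them up, and for each pair form $\zeta=f(X)-\theta\eta(f(X)-f(X'))^2/\Delta$. The estimate equals $\mathbb E[\bar\zeta\mid Y]$, where $\bar\zeta$ is the average over the pairs. We have
$$\mathbb E\zeta=\bar f-2\theta\eta\mathsf v/\Delta,\qquad|\zeta-\mathbb E\zeta|\le2\Delta,\qquad\operatorname{Var}\zeta\le2\mathsf v+4\eta^2\mathsf v\le3\mathsf v.$$
Put $\gamma=\eta/(4\Delta)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, both signs satisfy
$$\mathbb E\exp\Big(N\gamma\big[\pm(\bar\zeta-\mathbb E\zeta)-\eta\mathsf v/\Delta\big]\Big)\le1.$$
By Jensen's inequality, the same holds with $\mathbb E[\bar\zeta\mid Y]$ in place of $\bar\zeta$. Hence $\mathbb E\exp(N\gamma e)\le3$. ∎

**Lemma 5.** *Let $c_s$ be a finite sequence of predictable vectors, and let $w_s$ be standard Gaussian vectors, each independent of the past. Fix $Q\succeq0$, and let $\mathbb N_Q$ be the law of a matrix with independent $\mathcal N(0,Q)$ columns. Then, for every measurable set $E$,*
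$$\mathbb P\Big(\sum_sc_sc_s^\top=Q,\ \ \sum_sc_sw_s^\top\in E\Big)\le\mathbb N_Q(E).$$

*Proof.* Let $c_s'=c_s\mathbf 1\{\sum_{l\le s}c_lc_l^\top\preceq Q\}$. With an independent standard Gaussian matrix $Z$, put
$$\xi'=\sum_sc'_sw_s^\top+\Big(Q-\sum_sc'_sc_s'^\top\Big)^{1/2}Z.$$
Successive conditioning gives $\mathbb E\exp\big(\mathrm i\langle L,\xi'\rangle+\frac12\operatorname{trace}L^\top QL\big)=1$ for every fixed matrix $L$. Thus $\xi'\sim\mathbb N_Q$. On the event in question, $\xi'=\sum_sc_sw_s^\top$. ∎

The next lemma uses the dyadic argument of Rademacher and Menshov.

**Lemma 6.** *Let $0\prec A_1\preceq\dots\preceq A_M$, and suppose that $\sum_{l\le i}z_lz_l^\top\preceq cA_i$ for all $i$. Then the matrix $\big(z_i^\top A_{\max(i,l)}^{-1}z_l\big)_{i,l}$ has norm at most $c(1+\lceil\log_2M\rceil)^2$.*

*Proof.* Set $A_{M+1}^{-1}=0$. The matrix equals $LL^\top$, where the $(i,l)$ block of $L$ is $z_i^\top(A_l^{-1}-A_{l+1}^{-1})^{1/2}\mathbf 1\{i\le l\}$. For each $k$, the rectangle $i\le k\le l$ of $L$ has Gram matrix $(z_i^\top A_k^{-1}z_{i'})_{i,i'\le k}$, so its norm is at most $\sqrt c$.

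Repeated bisection splits the triangle $i\le l$ into the diagonal and $\lceil\log_2M\rceil$ further layers. Each layer consists of subrectangles of such rectangles, with disjoint rows and disjoint columns. Each layer therefore has norm at most $\sqrt c$. ∎

**Lemma 7.** *Suppose that a positive definite matrix $N$ starts at $D^{-2}I$ and ends below $4DI$. It is changed by adding $\varphi_t\varphi_t^\top$ for $t=1,\dots,T$, and by at most $M$ other operations, each multiplying its determinant by at least $1/2$. If $N_t$ is its value just before the $t$-th addition, then*
$$\sum_t\min\{1,|\varphi_t|^2_{N_t^{-1}}\}\lesssim m\kappa+M.$$

*Proof.* The $t$-th addition multiplies the determinant by $1+|\varphi_t|^2_{N_t^{-1}}$. Take logarithms and use $\min\{1,x\}\le2\ln(1+x)$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Let $k=\lfloor(m-2)/2\rfloor$ and $d=k+r$, so that $kd\ge m(m+r)/25$. Let $p=1$ if $H<8$, and $p=2/H$ otherwise. Put $\varepsilon=\frac12\sqrt{k/(pT)}$. The condition on $T$ gives $\varepsilon\sqrt d\le1$.

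**The construction.** Write the state as $(x^{(1)},x^{(2)},x^{(3)},u,v)\in\mathbb R^3\times\mathbb R^d\times\mathbb R^d$. Any further coordinates are pure noise, and $x_1\sim\mathcal N(0,I)$.

The coordinate $x^{(1)}$ is also pure noise. It determines a context $c\in\{0,\dots,k\}$, which takes each nonzero value with probability $p/k$. Actions are vectors $a\in\{-1,1\}^d$. The next values of $u$ and $v$ have means $a$ and $\theta_c$, respectively. Here $\theta_0=0$, and under the prior the entries of $\theta_1,\dots,\theta_k$ are independent and uniform on $\{\pm\varepsilon\}$. The means of the next $x^{(2)}$ and $x^{(3)}$ are known functions of the state, specified below, and bounded by $\sqrt{2\ln H}$.

To obtain the form (2), let $g$ carry the first $r$ coordinates of $a$. Use $k$ features equal to one half of the indicators of the nonzero contexts, with rows $2\theta_c$. Use $k+2$ further features equal to the remaining known means divided by $\Lambda$, with rows equal to $\Lambda$ times coordinate vectors. Any remaining feature is zero. Then B1 holds.

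For $z\in[-1,1]^d$, let
$$F(z)=\operatorname{Im}\prod_{j=1}^d\big(1+\mathrm iz_j/\sqrt d\big).$$
This function is multilinear, and both $|F|$ and $|\nabla F|$ are at most $\sqrt{\mathrm e}$. If $\sum_j|z_j|\le\sqrt d$, every partial product has modulus at least one and argument in $[-1,1]$. In that case $\partial_jF\ge1/(2\sqrt d)$.

Define $\ell_0(x)=(2-F(z))/4$, where $z_j=\sin u_j\sin v_j$. This function is $1$-Lipschitz and takes values in $[0.08,0.92]$.

**The cost of wrong signs.** Let $\bar\ell(c,a)$ be the expectation of $\ell_0$ at the next state, and let $\bar\ell(c)=\min_a\bar\ell(c,a)$. The next values of the $z_j$ are independent, with means $\mathrm e^{-1}\sin a_j\sin\theta_{cj}$. For $c\ne0$, these means have a common magnitude in $[\varepsilon/4,\varepsilon]$. Multilinearity and the derivative bound give
$$\bar\ell(c,a)-\bar\ell(c)\ge\frac{\varepsilon}{16\sqrt d}\,\#\{j:a_j\theta_{cj}<0\}.$$

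Condition on the sequence of contexts and on all entries other than $\theta_{cj}$. After $N$ visits to context $c$, the two possible laws of the history have relative entropy $2\varepsilon^2N$. By Pinsker's inequality, any choice of $a_j$ is wrong with probability at least $(1-\varepsilon\sqrt N)/2$. Given that the current context is $c$, we have $\mathbb EN\le pT/k$, so this probability averages to at least $1/4$. Therefore
$$\mathbb E\sum_{t=1}^T\big(\bar\ell(c_t,a_t)-\bar\ell(c_t)\big)\ge\frac{pT\varepsilon\sqrt d}{64}=\frac{\sqrt{kdpT}}{128}.\tag{5}$$

**The case $H<8$.** Let $x^{(2)}$ and $x^{(3)}$ be pure noise, and take $\ell=\ell_0$. The value $\bar\ell(c)$ is the same for all $c\ne0$, and context $0$ never occurs. Thus $h=\ell_0$ and $J=\bar\ell(1)$ solve the ACOE. By (5), the regret is at least $\sqrt{m(m+r)T}/640-1$, which implies the claim.

To check A1–A4, let $M$ be the outer product of the context features, padded with zeros. Then A1, A3 and A4 are immediate. For A2, use ridge regression on the unknown $k\times d$ block. Given the contexts, the normalized error is the sum of a matrix of norm at most $2\sqrt k$ and a contraction applied to a standard Gaussian $k\times d$ matrix. Its expected squared norm is $\lesssim k+d$. A posterior sample has the same joint law with the data as $\Theta_*$, so it satisfies the same bound.

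**The case $H\ge8$.** Take $\ell(x)=\mathbf 1\{x^{(3)}>0\}$. Choose the mean of the next $x^{(2)}$ so that it is positive with probability $\omega_c$, where $\omega_0=p$ and $\omega_c=1/2$ for $c\ne0$. Choose the mean of the next $x^{(3)}$ so that it is positive with probability
$$\pi(x)=\begin{cases}\ell_0(x),&x^{(2)}>0,\\ p+(1-2p)\ell(x),&x^{(2)}\le0.\end{cases}$$
Let $\bar\omega=\mathbb E\omega_c\le3p/2$, and define
$$L=\frac1{1-(1-\bar\omega)(1-2p)},\qquad L_c=1+(1-\omega_c)(1-2p)L,\qquad K_c=L\big[\omega_c\bar\ell(c)+(1-\omega_c)p\big].$$
Then $2/(7p)\le L\le1/(2p)$ and $\mathbb EL_c=L$.

Put $h(x)=\ell(x)+L_c\pi(x)+K_c$, so that $0\le h\le2+2L\le H$. The coordinates of the next state $x'$ are conditionally independent. Hence
$$\mathbb E[h(x')\mid x,a]=L_c\pi(x)+K_c+L\omega_c\big(\bar\ell(c,a)-\bar\ell(c)\big)+\mathbb EK_{c'}.$$
Thus $h$ solves the ACOE with $J=\mathbb EK_{c'}$. Summing this identity along the trajectory and using (5), we find that the regret is at least
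$$\frac L2\cdot\frac{\sqrt{kdpT}}{128}-H\ \ge\ \frac{\sqrt{kdT/p}}{896}-H\ \ge\ \frac{\sqrt{Hm(m+r)T}}{6400}-H.\qquad∎$$

### Proof of Theorem 2

Fix $\Theta_*$. Consider the ideal system in which (2) holds with the rounded maps and the dummy observations have means $\Theta_*^\top\varphi_t$. Rounding moves each conditional mean by at most $2\Lambda(m+r)/D\le1/(50HT^2)$. The dummy rounds contribute relative entropy at most $m\Lambda^2/(2D^2)$. By Pinsker's inequality, the laws of the real and ideal executions are within total variation $1/T$. Their expected total losses differ by at most one, so we work in the ideal system.

Write $Pf(y)$ and $\operatorname{Var}_y(f)$ for the mean and variance of $f$ under $\mathcal N(g+\Theta_*^\top\varphi,I)$. The outputs of a probe are $Y^j=\Theta_*^\top z+\xi^j$, where $\xi^j$ is the noise.

Given a fixed list of labels, take $c_s=(\langle v_k,\varphi_s\rangle\mathbf 1\{s<t_k\})_k$. When these labels occur, $\sum_sc_sc_s^\top=Q$. Lemma 5 then bounds the probability of any event concerning the noises, intersected with the occurrence of the labels, by its probability under a *reference law*. Under this law the folds are independent, and the noises on fold $j$ are centered Gaussian with covariance $(Q/p_j)\otimes I_n$.

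**Bookkeeping.** Let $K$ be the number of anchors, and let $E$ be the sum of the discarded terms $\lambda\varphi\varphi^\top$. We claim that
$$K\le6m\kappa,\qquad U\succeq D^{-5}I,\qquad U+E\preceq\tfrac32A\preceq3V_t,\qquad V_t\preceq3A\ \text{ whenever }G\preceq U.\tag{6}$$

Suppose for now that $K\le D^2$. The initial anchors equal their targets, so $A\succeq D^{-2}I$. We have $V_t=G+\sum_kz_k^\circ z_k^{\circ\top}$ with $G\succeq0$. Each anchor satisfies $\|zz^\top-z^\circ z^{\circ\top}\|\le3D^{-15/2}$, so $\|V_t-G-A\|\le D^{-2}/2$. Also, $U+E\preceq A+mD^{-5}I$, and a discard subtracts at most $U/2$. These facts give the matrix inequalities in (6).

Each new anchor multiplies $\det U$ by at least $3/2$, and each discard by at least $1/2$. Thus $(3/2)^{K-m}\le(6D^3)^m$. Since $\kappa\ge7$, this gives $K\le6m\kappa<D^2$, and (6) follows by induction. In particular, there are $O(m\kappa)$ runs and phases.

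**The errors of a run.** For a given run, let $e(y)$ be the largest excess, relative to $g+\Theta_*^\top\varphi$, among the estimates in (4) and the estimates $\widehat Pu_j(y)$, over all $\rho$ and $j<D$. Then $e(y)\le4H$, and $e(y)=0$ if $\varphi=0$.

Let $[j]_l$ be $j$ rounded down to a multiple of $2^l$. For $j<D$ and $0\le l<\kappa$, define
$$d_{j,l}=u_{[j]_l}-u_{[j]_{l+1}}\in[0,2^l\delta],\qquad W_j(y)=\sum_l\frac{\operatorname{Var}_y(d_{j,l})}{2^l\delta}.$$
Unrolling (4) expresses $q_j$ as a sum of estimates of the $d_{j,l}$, one for each nonzero binary digit of $j$. Hence
$$Pu_j-3\eta W_j-\kappa e\ \le\ q_j\ \le\ Pu_j-\eta W_j+\kappa e.\tag{7}$$
By Cauchy–Schwarz, $\operatorname{Var}_y(u_j)\le2HW_j(y)$, and so $\widehat Pu_j\ge Pu_j-\eta W_j-e$. A failed test therefore implies $(\kappa+1)e(y)>\beta|\varphi|^2_{U^{-1}}/2$. In particular $\varphi\neq0$, and the weight of the resulting discard satisfies
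$$\lambda e(y)\ge\beta/(8\kappa).\tag{8}$$

An *outlier list* consists of $m$ runs in chronological order, with repetitions allowed, together with points $y_i=(g_i,\phi_i)\in\mathcal Y$ and weights $\lambda_i>0$, such that
$$\lambda_ie_i(y_i)\ge\frac\beta{8\kappa}\quad\text{and}\quad\sum_{l\le i}\lambda_l\phi_l\phi_l^\top\preceq3A_i\qquad\text{for }i=1,\dots,m.\tag{9}$$
Here $e_i$ and $A_i$ belong to the $i$-th listed run.

**Lemma 8.** *If $c_0$ is large enough, an outlier list exists with probability at most $1/D$.*

*Proof.* In an outlier list, $\phi_i\ne0$ and $1\le\lambda_i\le D^4$. Round each $\lambda_i$ down to an integer, which loses at most a factor of two in the first condition. For each $i$, choose an estimate that attains $e_i(y_i)$.

A *description* records two things:

- the chronological sequence of all anchor labels and discarded features;
- for each $i$, the position of its run in that sequence, $y_i$, $\lambda_i$, the chosen estimate, and the label of the test probe if that estimate uses fold $D$.

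By (6), there are $\exp(O(m(m+r)\kappa^2))$ descriptions. A description determines $A$, $U$ and the anchor matrix $Q$ in each listed run. It thus makes the chosen excesses fixed functions of the probe noises. Fix a description that can occur, and work under the reference law.

If estimate $i$ uses fold $j$, its input has noise $\xi_i$ with covariance $\sigma_i^2I/p_j$. Here $\sigma_i^2$ equals $\sigma^2(y_i)$ for $j<D$, and $v^\top z$ for $j=D$. In both cases it is positive, because $\phi_i\ne0$. Among the estimates that use fold $j$, the vectors $\sqrt{\lambda_i}\,\xi_i$ have a joint covariance of the form $(\Gamma/p_j)\otimes I$. We claim that $\|\Gamma\|\le\gamma$, where $\gamma$ is a universal multiple of $\kappa^4$.

*Folds $j<D$.* Here $\Gamma$ is a principal submatrix of $SQS^\top$. Row $i$ of $S$ has the entries $\sqrt{\lambda_i}\,z_k^\top A_i^{-1}\phi_i$ for the anchors available to run $i$, and zeros elsewhere. Direct multiplication gives
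$$(SS^\top)_{il}=\sqrt{\lambda_i\lambda_l}\,\phi_i^\top A_{\max(i,l)}^{-1}\phi_l,\qquad Q_{kl}=z_k^\top V_{\max(t_k,t_l)}^{-1}z_l.$$
By Lemma 6, together with (9) and (6), both matrices have norm $\lesssim\kappa^2$.

*Fold $D$.* Let $(t_i,v_i,z_i)$ now denote the labels of the test probes. Then $\Gamma_{il}=\sqrt{\lambda_i\lambda_l}\,z_i^\top V_{\max(t_i,t_l)}^{-1}z_l$. Since $|z_i-\phi_i|\le D^{-8}$, conditions (9) and (6) give $\sum_{l\le i}\lambda_lz_lz_l^\top\preceq13V_{t_i}$. Lemma 6 again applies, and the claim follows.

Let $e'_i$ be the excess of estimate $i$ relative to the mean of its input. For $j<D$, it equals $e_i(y_i)$. For fold $D$, the two Gaussian laws are within total variation $\Lambda D^{-8}$, so the two excesses differ by at most $D^{-7}$. When the description occurs, we therefore have
$$\sum_i\lambda_ie_i'\ge\frac{m\beta}{32\kappa}.$$

In every run, the function evaluated on fold $j$ depends only on earlier folds. Its range parameter satisfies $\Delta/p_j\le2H\kappa$. Conditionally on the earlier folds, Lemma 4 gives
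$$\mathbb E\exp\Big(\frac{\eta e'_i}{32H\kappa\sigma_i^2}\Big)\le3.$$
Apply Lemma 3 conditionally to each fold, from the last to the first, with exponents $\omega_i=\gamma/(\lambda_i\sigma_i^2)\ge1$. This yields
$$\mathbb E\exp\Big(\frac{\eta}{32H\kappa\gamma}\sum_i\lambda_ie'_i\Big)\le3^m.$$
By Markov's inequality and Lemma 5, the description occurs with probability at most
$$3^m\exp\Big(-\frac{\eta m\beta}{1024H\kappa^2\gamma}\Big).$$
The fraction in the exponent is a universal multiple of $c_0m(m+r)\kappa^2$. A union bound over the descriptions finishes the proof. ∎

**Optimism.** Put $h^\circ=h-\eta h^2/H$. This function takes values in $[0,H]$. It is a $1$-Lipschitz function of $h$, so $\operatorname{Var}_y(h^\circ)\le\operatorname{Var}_y(h)$.

Let $a$ attain the minimum in the ACOE at $x$, and let $y=y(x,a)$. In the ideal system, $|\ell(x,a)+Ph(y)-h(x)-J|\le1/T$. As $J\in[0,1]$, it follows that $|Ph(y)-h(x)|\le2$, and hence $P(h^2)(y)-h(x)^2\ge\operatorname{Var}_y(h)-4H$. Therefore
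$$\ell(x,a)+Ph^\circ(y)+\frac\eta H\operatorname{Var}_y(h^\circ)\le h^\circ(x)+J+4\eta+\frac1T.\tag{10}$$

The function $h^\circ$ is deterministic. Apply Lemmas 4 and 5 to a single probe, and take a union bound over its label and over $g$. With probability at least $1-1/D$, the excess of every $\widehat Ph^\circ(y)$ is
$$\lesssim\frac{H(m+r)\kappa^2}{\eta}\,v^\top z+D^{-7}.$$
For $\varphi\ne0$ we have $|\varphi|\ge1/D$, so (6) gives $v^\top z\le12|\varphi|^2_{U^{-1}}$ and $D^{-7}\le|\varphi|^2_{U^{-1}}$. For $\varphi=0$, the estimate is exact. Thus, for large $c_0$, in every run
$$\widehat Ph^\circ(y)\le Ph^\circ(y)+\frac\eta H\operatorname{Var}_y(h^\circ)+\frac{b(y)}2\qquad\text{whenever }b(y)<2H.\tag{11}$$

Let $\mathcal E$ be the event that (11) holds and no outlier list exists. Then $\mathbb P(\mathcal E)\ge1-2/D$. On $\mathcal E$ there are fewer than $m$ discards, since by (6) and (8), $m$ discards would form an outlier list.

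Consider a passing run on $\mathcal E$, and let $\rho\ge J+4\eta+1/T$. We show by induction that $u_j\le h^\circ$. Assume this for $j-1$. If $b(y)<2H$, then the test, the monotonicity of $\widehat P$ and (11) give
$$q_{j-1}(y)-b(y)\le Ph^\circ(y)+\frac\eta H\operatorname{Var}_y(h^\circ).$$
If $b(y)=2H$, the same inequality holds because $q_{j-1}\le2H$. By (10), expression (3) is at most $h^\circ(x)$, which completes the induction.

Consequently, on $\mathcal E$ the algorithm never gives up, and every selected $\rho$ satisfies
$$\rho\le J+4\eta+2/T.\tag{12}$$

**Regret decomposition.** Consider a step with state $x$, action $a$, pointer $i$ and $y=y(x,a)$. By step 2, expression (3) was not clipped from above. Using (7) and $u_{i+1}\le u_i+\delta$, we get
$$\ell(x,a)-\rho\le u_{i+1}(x)-Pu_{i+1}(y)+\delta+3\eta W_i(y)+\kappa e(y)+b(y).\tag{13}$$

To control $W_i$, note that $u_j(x)\le\max\{u_{j-1}(x),\,1+q_{j-1}(y)\}$ for every $j$. By (7), the monotonicity of $u_j$ in $j$, and induction,
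$$Z_j:=Pu_j(y)-u_j(x)+1+\kappa e(y)\ge0.$$
For $d=d_{i,l}$, we have $d(x)-Pd(y)=Z_{[i]_{l+1}}-Z_{[i]_l}\le Z_{[i]_{l+1}}$. Hence
$$\operatorname{Var}_y(d)\le P\big((d-d(x))^2\big)(y)\le P(d^2)(y)-d(x)^2+2\cdot2^l\delta\,Z_{[i]_{l+1}}.$$

Define the potential
$$\Psi_i=u_{i+1}-3\eta\sum_{l<\kappa}\Big(\frac{d_{i,l}^2}{2^l\delta}+2u_{[i]_{l+1}}\Big).$$
Since $\eta\le1/(18\kappa)$, it takes values in $[-H/2,H]$. Substituting the variance bound into (13) and using (12), we obtain on $\mathcal E$
$$\ell(x,a)-J\le\Psi_i(x)-P\Psi_i(y)+7\eta\kappa+\frac3T+2\kappa e(y)+b(y).$$

Let $\Psi^{(t)}$ be the potential in force at time $t$, taken to be zero after the algorithm gives up. Let $e_t$ and $b_t$ be the values of $e$ and $b$ at that step. Outside $\mathcal E$, we still have $\ell-J\le\Psi^{(t)}(x_t)-P\Psi^{(t)}(y_t)+3H$. Since $\Psi^{(t)}$ is determined before $x_{t+1}$ is drawn,
$$R_T\le R^{(1)}+R^{(2)}+7\eta\kappa T+O(1),$$
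where
$$R^{(1)}=\mathbb E\sum_t\big(\Psi^{(t)}(x_t)-\Psi^{(t)}(x_{t+1})\big),\qquad R^{(2)}=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t(b_t+2\kappa e_t)\Big].$$

**Bounding $R^{(1)}$.** Within a phase, the sum telescopes except for the changes in $\Psi_i$, at the current state, caused by moves of the pointer. Suppose that there are $S$ moves, starting from $i=D-1$.

Each move lowers $u_{i+1}(x)$ by exactly $\delta$, except that a wrap from $0$ to $D-1$ also adds at most $H$. There are at most $S/D$ wraps. The total change of this term is thus at most $-S\delta+SH/D=-S\delta/2$.

For each $l$, the term $d_{i,l}^2/(2^l\delta)$ changes at most $S/2^l$ times, by at most $2^l\delta$ each time. The term $u_{[i]_{l+1}}$ decreases at most $S/2^{l+1}$ times, by at most $2^{l+1}\delta$ each time.

Together, the moves raise the potential by at most $-S\delta/2+9\eta\kappa S\delta\le0$. Each phase therefore contributes at most $2H$, and $R^{(1)}\lesssim Hm\kappa$.

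**Bounding $R^{(2)}$.** Whenever an action is played on $\mathcal E$, we have $G\preceq U$. Therefore
$$b_t\le2\beta\min\{1,|\varphi_t|^2_{(U+G)^{-1}}\}.$$
Apply Lemma 7 to $N=U+G$. A discard multiplies $\det N$ by at least $1/2$. So does a new anchor, because $zz^\top-z^\circ z^{\circ\top}$ has at most one negative eigenvalue, of magnitude at most $D^{-5}/2$. Hence $\sum_tb_t\lesssim\beta m\kappa$.

For the errors $e_t$, use an auxiliary matrix $N$ that starts at $V_1$. At time $t$, as long as
$$e_t>\frac{\beta}{4\kappa}|\varphi_t|^2_{N^{-1}},$$
subtract $\lambda\varphi_t\varphi_t^\top$ from $N$, with $\lambda=1/(2|\varphi_t|^2_{N^{-1}})$. Afterwards add $\varphi_t\varphi_t^\top$.

Each subtraction halves $\det N$, preserves positive definiteness, and satisfies $\lambda e_t\ge\beta/(8\kappa)$. The terms subtracted up to time $t$ sum to at most $V_t\preceq3A$. Thus $m$ subtractions would form an outlier list, and on $\mathcal E$ there are fewer than $m$. Since $e_t\le4H\le\beta/(4\kappa)$, Lemma 7 gives $\sum_te_t\lesssim\beta m$. Hence $R^{(2)}\lesssim\beta m\kappa$.

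Combining the bounds and substituting the values of $\eta$ and $\beta$, we conclude that
$$R_T\lesssim\eta\kappa T+\frac{Hm(m+r)\kappa^9}{\eta}\lesssim\kappa^5\sqrt{Hm(m+r)T}.\qquad∎$$
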